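# An Effective Bound for the Chvátal-Gomory Closure of a Convex Set

Claude

*Autonomous unpublished manuscript*

The Chvátal-Gomory closure of a compact convex set is known to be defined by finitely many cuts. We give an explicit bound on the coefficients of these cuts, in terms of the dimension, the radius of the set, and the margin by which the set misses rational polyhedra. The bound also covers the sum of such a set and a rational polyhedral cone. For compact convex semialgebraic sets with integer data and a fixed number of variables, we deduce that the cuts have polynomial encoding length and that exact linear optimization over the closure takes polynomial time. For a rational polyhedron intersected with bounded sublevel sets of rational convex polynomials, such as ellipsoids, the encoding length is polynomial even in variable dimension. For general bounded systems of convex quadratic inequalities it can be exponential.

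*Key words*: Chvátal-Gomory closure; convex integer programming; facet complexity; flatness theorem

*MSC Subject Classification*: Primary: 90C10; Secondary: 90C25, 90C60, 11H06

---

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a closed convex set with support function $\sigma_K(a)=\sup_{x\in K}\langle a,x\rangle$. For $a\in\mathbb Z^n$, every integer point of $K$ satisfies the Chvátal-Gomory (CG) cut $\langle a,x\rangle\le\lfloor\sigma_K(a)\rfloor$ [5, 10]. The points that satisfy all these cuts form the CG closure of $K$.

Schrijver [14] proved that finitely many cuts suffice when $K$ is a rational polyhedron. Dey and Vielma [8] did so for rational ellipsoids. Dadush, Dey and Vielma [6] treated strictly convex bodies and their intersections with rational polyhedra. The result was then extended to arbitrary polytopes by Dunkel and Schulz [9] and to all compact convex sets by Dadush, Dey and Vielma [7], with a shorter proof by Braun and Pokutta [4]. Zhu [16] added recession directions.

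**Theorem 1.1 ([7, 16])** *If $K$ is the sum of a compact convex set and a rational polyhedral cone, then finitely many CG cuts define the CG closure of $K$.*

For a rational polyhedron one knows much more than finiteness. Schrijver's proof identifies the cuts that are needed and shows that they have polynomial encoding length. In fixed dimension, Bockmayr and Eisenbrand [3] compute the closure in polynomial time. To our knowledge, no such results are available for the non-polyhedral sets above. The proofs for those sets extract finite subcovers or convergent subsequences, or use qualitative forms of Kronecker's theorem and Dickson's lemma. They state no bound at which an enumeration of cuts may stop.

We make Theorem 1.1 effective for every set that it covers (Theorem 2.1), by a proof that does not use it. For compact convex semialgebraic sets this gives cuts whose encoding length is linear in that of the coefficients, polynomial in the degree when the number of variables is fixed, and independent of the number of constraints. It also gives polynomial-time optimization over the closure for a fixed number of variables (Theorem 2.2). For the class of sets studied in [6] we obtain a much smaller bound (Theorem 2.3). Finally, we show that exponential dependence on the number of variables cannot be avoided in general (Theorem 2.4).

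One might try to get a bound by repeatedly cutting off a vertex of the current relaxation. But the size of each new cut is controlled only by the size of the vertex it removes, and the number of steps is unknown. We work in the space of cuts instead. If a cut is not a sum of two shorter cuts, the flatness theorem confines it to a hyperplane with controlled coefficients, and $n+1$ such steps determine it. Descent along flat directions goes back to Lenstra [13]. Khachiyan and Porkolab [12] use a related descent to bound one optimal integer point of a convex semialgebraic set. Here we need to bound a whole generating set.

Section 2 states the results and outlines the proofs. Section 3 develops the descent, and Section 4 applies it to general and to semialgebraic convex sets. Section 5 treats strictly convex bodies, and Section 6 gives the lower bound. An estimate for convex polynomials is proved in the appendix.

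## 2. Background and Proof Outline

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $e^l$ for the $l$-th unit vector. Logarithms are to base 2. The *height* of an integer vector, matrix or linear system is the largest absolute value of its entries, including right-hand sides.

**Definition 2.1** *Let $K\subseteq \mathbb R^n$ be nonempty, closed and convex. A CG inequality of $K$ is a pair $(a,b)\in\mathbb Z^{n+1}$ with $\sigma_K(a)<b+1$, read as $\langle a,x\rangle\le b$. Put*
$$\mathrm{CGC}_N(K)=\bigcap_{a\in\mathbb Z^n,\ \|a\|_\infty\le N}\{x:\langle a,x\rangle\le\lfloor\sigma_K(a)\rfloor\},\qquad \mathrm{CGC}(K)=\bigcap_{N\ge1}\mathrm{CGC}_N(K).$$
*Let $\nu(K)$ be the least integer $N\geq1$ with $\mathrm{CGC}_N(K)=\mathrm{CGC}(K)$, or $\infty$ if there is none.*

Theorem 1.1 says that $\nu(K)<\infty$. The dimension, radius and curvature of $K$ are not enough to bound $\nu(K)$.

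**Example 2.1** Let $s\in\mathbb R^2$ be a unit vector of irrational slope and let $C_\varepsilon=B-(1+\varepsilon)s$ with $\varepsilon>0$. The origin is not in $C_\varepsilon$, so some CG cut removes it. The cut with normal $a$ does so only if $\|a\|<(1+\varepsilon)\langle a,s\rangle$. For each fixed $a\in\mathbb Z^2$ this fails when $\varepsilon$ is small. Hence $\nu(C_\varepsilon)\to\infty$ as $\varepsilon\to0$.

The following quantity measures such near misses.

**Definition 2.2** *Let $C$ be a nonempty compact convex set and $T\ge1$. The gap $\gamma_C(T)$ is the largest $\gamma\in(0,1]$ with the following property. If an integer system $Ax\le c$ of height at most $T$ has no solution in $C$, then every $x\in C$ violates one of its inequalities by at least $\gamma$.*

The gap exists because $C$ is compact and there are finitely many inequalities of height at most $T$. It is nonincreasing in $T$. Our main result shows that the gap is the only further information needed.

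**Theorem 2.1** *Let $K=C+\operatorname{cone}(r^1,\dots,r^\ell)$, where $C\subseteq\mathbb R^n$ is nonempty, compact and convex, $\ell\ge0$, and $r^i\in\mathbb Z^n$. Let $R\ge2$ satisfy $C\subseteq(R-1)B$ and $\|r^i\|\le R$ for all $i$. Put $d=n+1$ and*
$$H_0=(2d)^d,\qquad H_{k+1}=\left(\frac{R\,H_k}{\gamma_C(H_k)}\right)^{8d}.\tag{1}$$
*Then every CG inequality of $K$ is a sum of CG inequalities of $K$ of height at most $H_d$. In particular, $\nu(K)\le H_d$.*

We say that $K\subseteq\mathbb R^n$ has *format* $(n,m,\delta,L)$, where $m\ge0$, $\delta\ge2$ and $L\ge1$, if
$$K=\{x\in\mathbb R^n:\exists y\in\mathbb R^m\ \Phi(x,y)\}.$$
Here $\Phi$ is a Boolean formula in polynomial equations and inequalities of degree at most $\delta$, with integer coefficients of absolute value at most $2^L$. The polynomials need not be convex. Rational spectrahedra, their projections, and polytopes with algebraic data all have such descriptions.

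**Theorem 2.2** *Let $K$ be a nonempty compact convex set of format $(n,m,\delta,L)$.*

*(i) We have $\log\nu(K)\le L\,\delta^{O(n(n+m))}$.*

*(ii) Fix $n$ and $m$. Given $\Phi$ and $c\in\mathbb Q^n$, one can maximize $\langle c,x\rangle$ exactly over $\mathrm{CGC}(K)$, or find that this set is empty, in time polynomial in $\delta$ and the encoding lengths of $\Phi$ and $c$.*

Under strict convexity the iteration in (1) can be avoided, and only near misses of integer points matter.

**Theorem 2.3** *Let $C\subseteq(R-1)B$ be a compact convex subset of $\mathbb R^n$, with $R\ge2$. Suppose that $g,\omega\in(0,1]$ satisfy the following conditions.*

*(G1) Every integer point outside $C$ is at distance at least $g$ from $C$.*

*(G2) If $x,y\in C$ and $\|x-y\|\ge g/(8n)$, then $\frac{x+y}2+\omega B\subseteq C$.*

*Let $P=\{x:Ax\le c\}$ meet $C$, where $A$ and $c$ are integral and $A$ has height at most $T$, with $T\ge1$. Then*
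$$\nu(C\cap P)\le(3n\Lambda T)^{n+1},\qquad\text{where }\ \Lambda=\frac1\omega\left(\frac{17n^3R}{g}\right)^{2n+2}.$$

By compactness, every strictly convex body satisfies (G1) and (G2) for some $g$ and $\omega$. Thus Theorem 2.3 contains both main theorems of [6]. In the next statement the dimension is part of the input, and exponents of monomials are encoded in unary.

**Corollary 2.1** *Let $P$ be a rational polyhedron, and let $f_1,\dots,f_s$ be rational convex polynomials such that each set $\{f_i\le0\}$ is bounded. If $K=P\cap\bigcap_i\{f_i\le0\}$ is nonempty, then $\mathrm{CGC}(K)$ is defined by CG cuts whose encoding lengths are polynomial in that of $P,f_1,\dots,f_s$.*

Our last result is a lower bound.

**Theorem 2.4** *Let $k\ge1$, let $\delta\ge2$ be even, and let $L\ge2\delta$ be an integer. There is a convex body $K\subseteq[-3,3]^{k+3}$ of format $(k+3,0,\delta,L)$, defined by $O(k)$ convex polynomial inequalities, with the following property. Its CG closure is full-dimensional and has a facet whose primitive integer normal has height greater than $2^{L\delta^{k-1}-2}$. A projection of $K$ to $\mathbb R^3$, of format $(3,k,\delta,L)$, has the same property.*

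The case $\delta=2$ shows that in Corollary 2.1 it is not enough for $K$ alone to be bounded. For $n=3$, the bound $L\delta^{O(m)}$ from Theorem 2.2(i) is optimal up to the constant in the exponent. For $m=0$ and growing $n$, the exponent of $\delta$ lies between $n-4$ and $O(n^2)$. We do not determine its order.

### 2.1 Proof Outline of Theorems 2.1 and 2.2

Call a CG inequality $z\in\mathbb Z^d$ *irreducible* if it is not a sum of two CG inequalities of smaller Euclidean norm. It is enough to bound the irreducible ones, which we do by the procedure in Figure 1.

> **Figure 1:** Locating an irreducible CG inequality $z$. Start with $F=\mathbb R^d$ and repeat $d$ times.
>
> **Step 1** Find a short real vector $z^0=(a,b)\in F$ for which $\sigma_C(a)<b+1$ holds with a controlled margin.
>
> **Step 2** Find an integer linear form that is not constant on $F$, and whose coefficients and value at $z$ are controlled. Replace $F$ by the level set of this form in $F$ through $z$.

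Step 1 is the only place where the gap is used. For Step 2 we construct an ellipsoid around a small multiple of $z-z^0$ in which any lattice point would give a decomposition of $z$. This ellipsoid contains no lattice point, so it has a flat direction. Theorem 2.2 follows by bounding the gap through quantifier elimination.

### 2.2 Proof Outline of Theorem 2.3

We follow the two-stage plan of [6, 8]: first separate the boundary, and then bound the remaining cuts. We replace the covering argument of the first stage by an inequality. After all cuts with normals of height at most $3\Lambda$ are added, the depth in $C$ of any remaining point is at least a fixed multiple of its distance from $\mathbb Z^n$. This also lets us handle $P$ in one step, without the induction over its faces that would compound the bounds.

## 3. Decomposition

In this section $K$, $C$, $R$ and $d$ are as in Theorem 2.1. Write $\hat x=(x,-1)$ for $x\in C$ and $\hat r^i=(r^i,0)$, and let
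$$h(z)=\max_{x\in C}\langle z,\hat x\rangle\qquad(z\in\mathbb R^d).$$
The function $h$ is sublinear and $h(z)\le R\|z\|$. The set of CG inequalities of $K$ is
$$M=\{z\in\mathbb Z^d:\ h(z)<1,\ \ \langle\hat r^i,z\rangle\le0\text{ for all }i\}.$$

An *$H$-flat of codimension $k$* is a set $\{\zeta\in\mathbb R^d:W\zeta=t\}$, where $W\in\mathbb Z^{k\times d}$ has rank $k$, $t\in\mathbb Z^k$, and $(W,t)$ has height at most $T$ for some $T\ge1$ with $(2dT)^d\le H$. The whole space is an $H_0$-flat of codimension 0. The following lemma carries out Step 1.

**Lemma 3.1** *Let $F$ be an $H$-flat of codimension $k<d$ that contains a point where $h<1$. Put $\gamma=\gamma_C(H)$ and $\theta=2RH^2/\gamma$. Then some $z^0\in F$ satisfies $\|z^0\|\le\theta$ and $h(z^0)\le1-1/\theta$.*

*Proof.* The minors of $(W,t)$ have absolute value at most $G=(dT)^d\le2^{-d}H$. By Cramer's rule,
$$F=u/\Delta+\operatorname{span}(v^1,\dots,v^{d-k}),$$
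where $\Delta\in[1,G]$ is an integer and $u,v^j\in\mathbb Z^d$ have height at most $G$. In particular these vectors have norm at most $H$. Consider the following linear system in $x$:
$$\langle v^j,\hat x\rangle=0\quad(1\le j\le d-k),\qquad\langle u,\hat x\rangle\ge\Delta.$$
Its height is at most $2G\le H$. It has no solution in $C$, since a solution would give $h\ge1$ on all of $F$. So every $x\in C$ satisfies
$$\max_j|\langle v^j,\hat x\rangle|\ge\gamma\qquad\text{or}\qquad\langle u,\hat x\rangle\le\Delta-\gamma.\tag{2}$$
Let $Z=\{u/\Delta+\sum_js_jv^j:\sum_j|s_j|\le RH/\gamma\}$. For $x\in C$,
$$\min_{\zeta\in Z}\langle\zeta,\hat x\rangle=\frac{\langle u,\hat x\rangle}\Delta-\frac{RH}\gamma\max_j|\langle v^j,\hat x\rangle|.$$
This is at most $0$ in the first case of (2), and at most $1-\gamma/H$ in the second. Both $Z$ and $C$ are compact and convex, so the minimax theorem gives $z^0\in Z$ with $h(z^0)\le1-\gamma/H\le1-1/\theta$. Finally, $\|z^0\|\le(1+RH/\gamma)H\le\theta$. □

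For Step 2 we use the flatness theorem for ellipsoids, in the form given by Banaszczyk's bound on the covering radius.

**Theorem 3.1 ([1])** *Let $\mathcal L$ be a lattice spanning a subspace $V\neq\{0\}$. Let $E\subseteq V$ be an ellipsoid centered at $0$ and of full dimension in $V$. If some translate of $E$ in $V$ misses $\mathcal L$, then the dual lattice $\mathcal L^*\subseteq V$ contains a vector $w^*\ne0$ with $\sigma_E(w^*)\le(\dim V)/2$.*

**Proposition 3.1** *Let $z\in M$ be irreducible, and suppose that it lies in an $H$-flat $F$ of codimension $k<d$. Then $z$ lies in an $H'$-flat of codimension $k+1$, where $H'=(RH/\gamma_C(H))^{8d}$.*

*Proof.* Let $W,t,T$ describe $F$, and put $V=\ker W$. Since $h(z)<1$, Lemma 3.1 provides $\gamma$, $\theta$ and $z^0$. Note that $\theta\ge H\ge4d^2\ge16$. Put $T'=8dR^2\theta^3\ge T$. It suffices to find $w\in\mathbb Z^d$ such that
$$w\notin V^\perp,\qquad\|w\|\le T',\qquad|\langle w,z\rangle|\le T'.\tag{3}$$
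Indeed, we can then append the equation $\langle w,\zeta\rangle=\langle w,z\rangle$ to $W\zeta=t$. The result is an $H'$-flat, because $128d^2\le RH^2$ and hence
$$2dT'=128d^2R^5H^6/\gamma^3\le(RH/\gamma)^8.$$

If $\|z\|\le\theta+1$, any $e^l\notin V^\perp$ satisfies (3). If some $\hat r^i\notin V^\perp$ has $|\langle\hat r^i,z\rangle|\le R(\theta+1)$, then $\hat r^i$ satisfies (3). We may therefore assume that
$$\|z\|>\theta+1,\qquad\langle\hat r^i,z\rangle<-R(\theta+1)\ \text{ whenever }\hat r^i\notin V^\perp.\tag{4}$$

Put $y=z-z^0\in V$, $\alpha=1/(12R\theta)$ and $\beta=\alpha/(R\theta)$. The set
$$E=\{sy+v:\ s\in\mathbb R,\ v\in V,\ s^2/\alpha^2+\|v\|^2/\beta^2\le1\}$$
is a full-dimensional ellipsoid in $V$. For $w^*\in V$ we have
$$\sigma_E(w^*)^2=\alpha^2\langle w^*,y\rangle^2+\beta^2\|w^*\|^2.\tag{5}$$

We claim that $2\alpha y+E$ contains no integer point. Suppose that $p$ is one. Then $p=\mu y+v$, with $\alpha\le\mu\le3\alpha\le1/4$, $v\in V$ and $\|v\|\le\beta$. Put $z^1=z^0-v/\mu$, so that
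$$p=\mu(z-z^1),\qquad z-p=(1-\mu)z+\mu z^1.$$
Since $\|v/\mu\|\le1/(R\theta)$, we have $\|z^1\|\le\theta+1$ and $h(z^1)\le h(z^0)+1/\theta\le1$. We now check three facts.

(i) By sublinearity,
$$h(z-p)\le(1-\mu)h(z)+\mu h(z^1)<1,\qquad h(p)\le\mu\bigl(1+R(\theta+1)\bigr)\le6\alpha R\theta=\tfrac12.$$

(ii) If $\hat r^i\in V^\perp$, then $\langle\hat r^i,p\rangle=0$ because $p\in V$, and so $\langle\hat r^i,z-p\rangle\le0$. Otherwise (4) gives $\langle\hat r^i,z\rangle<-|\langle\hat r^i,z^1\rangle|$. As $\mu\le1/4$, both $\langle\hat r^i,p\rangle$ and $\langle\hat r^i,z-p\rangle$ are then negative.

(iii) By (4), $\|z^1\|<\|z\|$. Hence $\|z-p\|<\|z\|$ and $\|p\|<2\mu\|z\|<\|z\|$.

Thus $z=p+(z-p)$ is a sum of two shorter elements of $M$. This contradiction proves the claim.

Apply Theorem 3.1 to $\mathcal L=V\cap\mathbb Z^d$. By (5), there is a nonzero $w^*\in\mathcal L^*$ with
$$\|w^*\|\le\frac d{2\beta}=6dR^2\theta^2,\qquad|\langle w^*,y\rangle|\le\frac d{2\alpha}=6dR\theta.$$
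A basis of $\mathcal L$ extends to a basis of $\mathbb Z^d$, so $w^*$ is the orthogonal projection onto $V$ of some $w\in\mathbb Z^d$. In particular $w\notin V^\perp$. The rows of $W$ span $V^\perp$. After subtracting an integer combination of them from $w$, we may assume that $\|w-w^*\|\le k\sqrt d\,T\le H$. Then $\|w\|\le7dR^2\theta^2\le T'$, and
$$|\langle w,z\rangle|\le|\langle w,z^0\rangle|+|\langle w^*,y\rangle|\le7dR^2\theta^3+6dR\theta\le T'.$$
This is (3). □

## 4. CG Closure of General and Semialgebraic Convex Sets

*Proof of Theorem 2.1.* By induction on the integer $\|z\|^2$, every $z\in M$ is a sum of irreducible elements of $M$. Let $z$ be irreducible. Starting from $\mathbb R^d$, apply Proposition 3.1 $d$ times. This places $z$ in an $H_d$-flat of codimension $d$. So $z$ is the unique solution of an integer system of height at most $T$, where $(2dT)^d\le H_d$. Cramer's rule gives $\|z\|_\infty\le(dT)^d\le H_d$. □

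In particular, the theorem gives a stopping rule for the enumeration of cuts.

**Corollary 4.1** *In the setting of Theorem 2.1, a finite description of $\mathrm{CGC}(K)$ can be computed from an integer $R$, the vectors $r^i$, and an oracle that decides whether $C$ meets a given rational polyhedron.*

*Proof.* For each system $Ax\le c$ of height at most $T$ with no solution in $C$, halve $\eta=1$ until $Ax\le c+\eta\mathbf 1$ has no solution in $C$. The least value obtained is a positive lower bound for $\gamma_C(T)$. The recursion (1) is monotone, so these bounds give an upper bound for $H_d$.

It remains to list the cuts up to that height. If $\langle a,r^i\rangle\le0$ for all $i$, then $\lfloor\sigma_K(a)\rfloor$ is the largest integer $b$ for which $C$ meets $\{x:\langle a,x\rangle\ge b\}$, and the oracle finds it. All other $a$ give no cut. □

For semialgebraic sets we use two published results. The first is a special case of quantifier elimination.

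**Theorem 4.1 ([2, Theorem 14.16])** *Let $Y\subseteq\mathbb R$ have format $(1,k,\delta,\tau)$ with $k\ge1$. Then $Y$ is defined by a quantifier-free formula in univariate integer polynomials whose coefficients have at most $\tau\delta^{O(k)}$ bits.*

Every boundary point of $Y$ is a root of a nonzero polynomial in this formula. By Cauchy's root bound, every nonzero boundary point $\eta$ satisfies
$$\bigl|\log|\eta|\bigr|\le\tau\delta^{O(k)}.\tag{6}$$

**Theorem 4.2 ([12])** *Let a convex set be given by a first-order formula over the reals, with integer polynomials and a fixed number of free and quantified variables. One can find an integer point in the set, or decide that none exists, in time polynomial in the degree and the encoding length of the formula.*

*Proof of Theorem 2.2.* (i) We use Theorem 2.1 with $C=K$ and $\ell=0$. Applying (6) to $\{\|x\|^2:x\in K\}$ shows that we can take $\log R\le L\delta^{O(n+m)}$.

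Let $Ax\le c$ be an integer system of height at most $H$ with no solution in $K$. Then
$$\{\eta:\exists x\in K,\ Ax\le c+\eta\mathbf1\}=[\eta_0,\infty)$$
for some $\eta_0>0$. Applying (6) to these sets gives
$$\log\frac1{\gamma_K(H)}\le(L+\log H)\,\delta^{O(n+m)}.$$
Hence (1) yields $L+\log H_{k+1}\le\delta^{O(n+m)}(L+\log H_k)$. After $n+1$ steps, $\log H_d\le L\delta^{O(n(n+m))}$.

(ii) For fixed $n$ and $m$, the bound on $H_d$ shows that $\mathrm{CGC}(K)$ is defined by inequalities whose encoding lengths are bounded by a known polynomial. For such a polyhedron, exact linear optimization and the test for emptiness reduce in polynomial time to exact separation [11, Theorem 6.4.9].

To separate $x^*\in\mathbb Q^n$, consider the set
$$\Bigl\{(a,b)\in\mathbb R^{n+1}:\ \langle a,x^*\rangle>b,\ \ \forall(x,y)\ \bigl[\Phi(x,y)\Rightarrow\langle a,x\rangle<b+1\bigr]\Bigr\}.$$
It is an intersection of halfspaces, so it is convex. Since $K$ is compact, its integer points are exactly the CG inequalities violated by $x^*$. Theorem 4.2 finds one in polynomial time or shows that there is none. □

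## 5. CG Closure under Strict Convexity

In this section $C,R,g,\omega,\Lambda$ are as in Theorem 2.3. Write $\operatorname{frac}(x)=\min_{z\in\mathbb Z^n}\|x-z\|_\infty$, which is at most $1/2$. The next proposition is a uniform version of the boundary separation results of [6, Section 3]. The idea of perturbing a Dirichlet approximation of the normal by a unit vector comes from that paper.

**Proposition 5.1** *If $x\in\mathrm{CGC}_{3\Lambda}(C)$, then $x+\frac{\operatorname{frac}(x)}{2\Lambda}B\subseteq C$.*

*Proof.* It suffices to show, for each unit vector $s$, that
$$\sigma_C(s)-\langle s,x\rangle\ge\frac{\operatorname{frac}(x)}{2\Lambda}.\tag{7}$$
Let $u$ maximize $\langle s,\cdot\rangle$ over $C$. The cuts with normals $\pm e^l$ give $\|x\|_\infty\le R$. Translate $C$ and $x$ by an integer vector so that $\|u\|_\infty\le1/2$. This preserves (G1), (G2), the hypothesis on $x$, and both sides of (7). Now $x$ and all points of $C$ have norm at most $D=2nR$, and $C$ has diameter at most $D$. Put
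$$t=\sigma_C(s),\qquad\tau=\frac g{2n},\qquad\varepsilon=\frac\tau{4D}.$$
Then $\varepsilon(D+1)\le\tau/2\le1/4$.

We first find $\lambda\in[D/\omega,\Lambda]$, $p\in\mathbb Z^n$ and $p_0\in\mathbb Z$ such that
$$\|p-\lambda s\|\le\varepsilon,\qquad|p_0-\lambda t|\le\varepsilon,\qquad\text{and }\ p_0\le\lambda t\ \text{ if }t\ge0.\tag{8}$$
Let $Q=\lceil\sqrt n/\varepsilon\rceil^n$ and $\lambda_1=D/\omega$. By Dirichlet's theorem, for every $\lambda_0>0$ there are an integer $q\in[1,Q]$ and $p\in\mathbb Z^n$ with $\|p-q\lambda_0s\|\le\varepsilon$. We take $\lambda=q\lambda_0$, with $\lambda_0$ and $p_0$ chosen as follows.

- If $|t|\le\varepsilon/(Q\lambda_1)$, take $\lambda_0=\lambda_1$ and $p_0=0$.
- Otherwise take $\lambda_0=\lceil\lambda_1|t|\rceil/|t|$ and $p_0=\lambda t$, which is an integer.

In both cases (8) holds and $\lambda_1\le\lambda\le2Q^2\lambda_1/\varepsilon$. Since $1/\varepsilon=16n^2R/g$ and $Q\le(17n^3R/g)^n$, we get $\lambda\le\Lambda$.

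Next let $w\in\{\pm e^1,\dots,\pm e^n\}$ and $y\in C$. We claim that $\langle\lambda s+w,y-u\rangle\le\tau/4$. If $\|y-u\|<\tau/4$, this follows from $\langle s,y-u\rangle\le0$. Otherwise (G2) gives $\frac{u+y}2+\omega s\in C$, so $\langle s,y-u\rangle\le-2\omega$. The inner product is then at most $-2\lambda\omega+D<0$. Combining the claim with (8), we obtain
$$\sigma_C(p+w)\le\lambda t+\langle w,u\rangle+\tau/4+\varepsilon D<p_0+\langle w,u\rangle+\tau.\tag{9}$$
Each $p+w$ has height at most $\lambda+2\le3\Lambda$, so $x$ satisfies the corresponding cut. There are two cases.

(i) Suppose that $\|u\|_\infty\ge\tau$. Choose $w$ with $\langle w,u\rangle=-\|u\|_\infty$. By (9), $\sigma_C(p+w)<p_0$ and $\sigma_C(p-w)<p_0+1$. Averaging the two cuts gives $\langle p,x\rangle\le p_0-1/2$. By (8),
$$\lambda(t-\langle s,x\rangle)\ge\tfrac12-\varepsilon(D+1)\ge\tfrac14\ge\tfrac12\operatorname{frac}(x).$$

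(ii) Suppose that $\|u\|_\infty<\tau$. Then $\|u\|<g$, so $0\in C$ by (G1). Hence $t\ge0$ and $p_0\le\lambda t$. By (9), $\sigma_C(p+w)<p_0+1$ for all $2n$ choices of $w$. These cuts give $\langle p,x\rangle\le p_0-\|x\|_\infty$. Therefore
$$\lambda(t-\langle s,x\rangle)\ge p_0-\langle p,x\rangle-\varepsilon\|x\|\ge(1-\varepsilon\sqrt n)\|x\|_\infty\ge\tfrac12\operatorname{frac}(x).$$

As $\lambda\le\Lambda$, both cases give (7). □

We combine this with Schrijver's device of rounding down dual multipliers [14].

*Proof of Theorem 2.3.* Put $K=C\cap P$, $N=(3n\Lambda T)^{n+1}$ and $P_0=P\cap\mathrm{CGC}_{3\Lambda}(C)$. By the definitions and Proposition 5.1,
$$\mathrm{CGC}_N(K)\subseteq P_0\subseteq K.$$
Let $a\in\mathbb Z^n$. We must show that the cut $\langle a,x\rangle\le\lfloor\sigma_K(a)\rfloor$ holds on $\mathrm{CGC}_N(K)$. This is clear if it holds on the polytope $P_0$. So suppose that a vertex $v$ of $P_0$ violates it.

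Since $v\in K$, the vertex $v$ is not integral. By Cramer's rule its coordinates have a common denominator at most $(3n\Lambda T)^n$. Proposition 5.1 now gives
$$v+\rho B\subseteq C,\qquad\text{where }\ 1/\rho=2\Lambda(3n\Lambda T)^n.$$
In particular $P$ meets the interior of $C$. Under this condition there is a splitting $a=a_C+a_P$ with $\sigma_K(a)=\sigma_C(a_C)+\sigma_P(a_P)$ [6, Proposition 5.2]. By linear programming duality, there is $y\ge0$ with at most $n$ nonzero entries such that $a_P=A^{\mathsf T}y$ and $\sigma_P(a_P)=\langle y,c\rangle$. Because $v$ violates the cut,
$$1>\sigma_K(a)-\langle a,v\rangle=\bigl(\sigma_C(a_C)-\langle a_C,v\rangle\bigr)+\langle y,c-Av\rangle\ge\rho\|a_C\|.$$
Therefore the integer vector
$$a'=a-A^{\mathsf T}\lfloor y\rfloor=a_C+A^{\mathsf T}(y-\lfloor y\rfloor)$$
has height at most $1/\rho+nT\le N$. Moreover,
$$\sigma_K(a')\le\sigma_C(a_C)+\langle y-\lfloor y\rfloor,c\rangle=\sigma_K(a)-\langle\lfloor y\rfloor,c\rangle.$$
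Since $\langle\lfloor y\rfloor,c\rangle$ is an integer, the cut with normal $a'$ and the system $Ax\le c$ together imply the cut with normal $a$. Both hold on $\mathrm{CGC}_N(K)$. □

To apply the theorem to polynomial constraints we need values for $g$ and $\omega$. The following lemma is proved in the appendix.

**Lemma 5.1** *Let $f_1,\dots,f_s$ be convex polynomials of degree at most $\delta$, with integer coefficients of absolute value at most $2^L$. Suppose that $\{f_i\le1\}\subseteq(R-1)B$ for all $i$, where $R\ge2$. Then $C=\bigcap_i\{f_i\le0\}$ satisfies (G1) and (G2) with*
$$g=\frac1{\delta\,2^L((n+1)R)^\delta},\qquad\omega=\frac g2\left(\frac g{64nR}\right)^\delta.$$

*Proof of Corollary 2.1.* Clear denominators. Let $2^L$ bound all coefficients, including those of $P$, and let $\delta$ bound the degrees. With $R$ as in Lemma 5.1, Theorem 2.3 gives
$$\log\nu(K)=O\bigl(n(n+\delta)(L+\delta\log(nR))\bigr).$$
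The right-hand sides of the cuts have absolute value at most $nR\,\nu(K)+1$. It remains to bound $\log R$.

We use a theorem of Slot, Steurer and Wiedmer [15, Theorem 1.3]. For a rational convex polynomial $f$, it provides a subspace $\mathcal U$ and $w\in\mathcal U^\perp$ such that
$$f(x)=f(x_{\mathcal U})-\langle w,x\rangle,\qquad f(x_{\mathcal U})\ge q(Ux).$$
Here $x_{\mathcal U}$ is the orthogonal projection of $x$ onto $\mathcal U$, the rows of $U$ form a basis of $\mathcal U$, and $q$ is a strongly convex quadratic. Both $U$ and $q$ are rational, with encoding length polynomial in that of $f$.

Each set $\{f_i\le0\}$ is nonempty and bounded, which forces $\mathcal U=\mathbb R^n$. Hence $\{f_i\le1\}$ lies in the rational ellipsoid $\{x:q(Ux)\le1\}$, which has polynomial encoding length. So $\log R$ can be taken polynomial in the input length. □

## 6. CG Closures with Large Facets

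The construction uses repeated powers, as in Khachiyan's example for semidefinite programming (see [15]), to produce a very small number $\eta$. A cut on a face of the body then holds with margin only $\eta/4$, and extending it to the whole body requires a coefficient of order $1/\eta$.

*Proof of Theorem 2.4.* Let $K$ be the set of $(x,y)\in\mathbb R^3\times\mathbb R^k$ that satisfy
$$-1\le x_1,\qquad4x_1\le4+2x_2-y_k,\qquad x_2^2\le x_3\le1,$$
$$2^Ly_1\ge1,\qquad y_j\le3\quad(j\le k),\qquad y_j^\delta\le3^\delta y_{j+1}\quad(j<k).$$
Since $3^\delta\le2^L$, this set has the stated format, and it lies in $[-3,3]^{k+3}$. Put $\eta_1=2^{-L}$ and $\eta_{j+1}=(\eta_j/3)^\delta$. The least value of $y_k$ allowed by the second line is $\eta=\eta_k$, and $0<\eta\le2^{-L\delta^{k-1}}$. So the projection of $K$ onto the $x$ variables is
$$\bar K=\{x:-1\le x_1\le1-\eta/4+x_2/2,\ \ x_2^2\le x_3\le1\}.$$

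Let $v=(0,0,0,2,\dots,2)$. The integer points
$$v,\qquad v-e^1,\qquad v+e^3,\qquad v+e^2+e^3,\qquad v\pm e^{3+j}\quad(1\le j\le k)$$
lie in $K$, and hence in $\mathrm{CGC}(K)$. Thus the closure is full-dimensional. For an integer $N>1/(4\eta)$, all points of $K$ satisfy
$$x_1-Nx_3\le1-\frac\eta4+\frac{x_2}2-Nx_2^2\le1-\frac\eta4+\frac1{16N}<1.$$
So $x_1-Nx_3\le0$ is a CG inequality. It is violated by $v+\varepsilon e^1$ for every $\varepsilon>0$. Hence the polytope $\mathrm{CGC}(K)$ has a facet through $v$ whose primitive outer normal $a$ has $a_1\ge1$.

The points $v\pm e^{3+j}$ force $a_{3+j}=0$, so the facet inequality is $a_1x_1+a_2x_2+a_3x_3\le0$. The closure is full-dimensional and defined by finitely many CG inequalities, so a positive integer multiple of this inequality is one of them. It follows that
$$a_1x_1+a_2x_2+a_3x_3<1\qquad\text{for all }x\in\bar K.\tag{10}$$
The point $(1-\eta/4,0,0)$ shows that $a_1=1$. Since $a_2$ is an integer, we can choose $x_2=\pm\eta$ so that $(a_2+\frac12)x_2\ge\eta/2$. Take $x_3=\eta^2$ and $x_1=1-\eta/4+x_2/2$. Then (10) gives $\eta/4+a_3\eta^2<0$, and so
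$$|a_3|>\frac1{4\eta}\ge2^{L\delta^{k-1}-2}.$$
The same argument, with $v=0$ and the $y$ coordinates omitted, applies to $\bar K$. □

## Appendix A. Omitted Proofs

*Proof of Lemma 5.1.* There are at most $(n+1)^\delta$ monomials of degree at most $\delta$, and each has gradient of norm at most $\delta R^{\delta-1}$ on $RB$. Hence every $f_i$ is $(1/g)$-Lipschitz on $RB$.

Let $z\notin C$ be an integer point. Then $f_i(z)\ge1$ for some $i$. If $\|z-x\|<g$ for some $x\in C$, then $z\in RB$ and $f_i(z)<f_i(x)+1\le1$, a contradiction. This proves (G1).

For (G2), let $x,y\in C$ with $\|x-y\|\ge r:=g/(8n)$, and fix $i$. Put
$$\varphi(t)=f_i\left(\frac{x+y}2+t\,\frac{y-x}2\right).$$
Write $\varphi=\chi+\psi$, where $\chi$ is the affine function that agrees with $\varphi$ at $\pm1$. Then $\chi(0)\le0$, and $\psi$ is convex with $\psi(\pm1)=0$. Let $\kappa=-\psi(0)\ge0$. By convexity, $-2\kappa\le\psi\le0$ on $[-1,1]$. Chebyshev's bound on the growth of a polynomial of degree at most $\delta$ gives
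$$|\psi(t)|\le2\kappa(2|t|)^\delta\qquad\text{for }|t|\ge1.$$

Let $t_0=4R/r$. The points with parameters $\pm t_0$ are at distance at least $2R$ from $\frac{x+y}2$, so they lie outside $(R-1)B$. Thus $\varphi(\pm t_0)>1$, and
$$1<\frac{\varphi(t_0)+\varphi(-t_0)}2=\chi(0)+\frac{\psi(t_0)+\psi(-t_0)}2\le2\kappa\left(\frac{8R}r\right)^\delta.$$
Hence $\kappa\ge\omega/g$, and $f_i(\frac{x+y}2)=\chi(0)-\kappa\le-\omega/g$. The ball $\frac{x+y}2+\omega B$ lies in $RB$, so the Lipschitz bound gives $f_i\le0$ on it. This holds for every $i$, which proves (G2). □
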